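# The price of unequal class weights in high-dimensional elliptical discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse discriminant analysis has been extended from normal to elliptically contoured data, with guarantees for the balanced rate, which gives every class the same weight. We show that this choice of criterion is essential. With $p$ predictors and $s$-sparse discriminant directions, the optimal balanced rate can be approached once the sample size $n$ is much larger than $s\log p$. Every other weighting, including the ordinary misclassification rate with unequal priors, requires $n\gg p^2$ in the worst case, even when $s=1$. In between, we find the exact limit of the best attainable error for every monotone generator, and attain it with a simple rule that does not estimate the generator. For two classes, the minimax excess error in this range converges to an explicit positive constant. Beyond it, the excess error is of order $(p^2/n)^{3/4}+(p/n)^{1/2}$, up to a logarithm in the second term.

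**Keywords:** discriminant analysis, elliptical distribution, high-dimensional classification, imbalanced data, minimax rate

## 1 Introduction

Classification problems in medicine are seldom symmetric. One diagnosis may be rarer than another, or one error more costly. For normal classes with a common covariance matrix, such asymmetry only moves the intercept of Fisher's rule. The difficult part is to estimate the discriminant direction, and about $s\log p$ observations suffice when that direction is $s$-sparse (Cai and Zhang, 2019).

Since medical data are often far from normal, much work has turned to the elliptically contoured discriminant analysis (EDA) model. Sparse linear rules under this model were studied by Cai and Liu (2011), Shao et al. (2011), and Zhuang and Feng (2025). Huang et al. (2026) treated $K$ classes, identified a subspace of dimension at most $K-1$ that determines the optimal rule, and obtained an excess error of order $(s^4\log p/n)^{1/6}$ under fourth moments. All these guarantees concern the balanced rate, which is adopted either for convenience or to protect a minority class. They leave open whether the model can be learned in high dimensions under any other weighting of the errors.

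In this paper, we show that it cannot, and we determine the cost. First, for $s\log p\ll n\ll p^2$, the best attainable error is that of a normal problem in which the scale of each observation is revealed. A linear rule with an observation-specific intercept attains it. No procedure does better, even if it is told the class centers, the generator and the discriminant directions. Second, this error is optimal throughout the model if and only if the weights are equal. Third, we find the minimax rate for larger samples. For two classes with weights $w_1>w_2$ and $\gamma=\log(w_1/w_2)$, the results are as follows, where $\Phi$ is the standard normal distribution function.

| Sample size | Minimax excess error |
|---|---|
| $s\log p\ll n\ll p^2$ | $w_1\Phi(-3\sqrt\gamma/2)+w_2\{1-3\Phi(-\sqrt\gamma/2)\}+o(1)$ |
| $p^2\le n\le p^4/\log^4p$ | of order $(p^2/n)^{3/4}$ |
| $n> p^4/\log^4p$ | of order $(p/n)^{1/2}$, up to a factor $\log n$ |

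It is known that linear projections lose information under elliptical laws. Bura and Forzani (2015) showed that a sufficient reduction also involves a Mahalanobis distance unless the predictors are normal. Bose et al. (2015), Ghosh et al. (2025), and Zabolotnii (2026) built classifiers from such distances. To our knowledge, the number of observations needed to exploit them has not been determined. Our main procedure combines familiar tools: direct estimation of the discriminant direction (Cai and Liu, 2011), spatial signs (Visuri et al., 2000; Zhuang and Feng, 2025), and estimation of an observation's scale by its Euclidean norm (El Karoui, 2010). The contributions are its exact optimality, the $p^2$ barrier, and the minimax constant and rate.

## 2 Background

### 2.1 Notations

We write $\|\cdot\|_q$ for vector norms, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. The standard normal density is $\phi$. Kullback–Leibler divergence and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. Limits are taken as $p\to\infty$, with $K$, the weights $w$, and the bound $M$ of Section 5 fixed. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these three quantities.

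### 2.2 EC distribution

A vector $X\sim\mathrm{EC}_p(\mu,\Sigma;g)$ has density $|\Sigma|^{-1/2}g\{(x-\mu)^\top\Sigma^{-1}(x-\mu)\}$, where $g$ is the generator. Equivalently,
$$X=\mu+\xi\,\Sigma^{1/2}U,$$
where $U$ is uniform on the sphere of radius $\sqrt p$ and the scale $\xi>0$ is independent of $U$. We use two standard facts.

**(F1)** For $d\le p-4$, the first $d$ coordinates of $U$ are within total variation distance $2(d+3)/(p-d-3)$ of $N(0,I_d)$ (Diaconis and Freedman, 1987).

**(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $A$ is symmetric, then
$$\mathrm E(u^\top Au)^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{m(m+2)}.$$
If also $\operatorname{tr}A=0$, then $\mathrm E(m\,u^\top Au)^4\le60\|A\|_F^4$.

## 3 Probabilistic Model and Attainable Rate

The EDA model is
$$X\mid(Y=k)\sim\mathrm{EC}_p(\mu_k,\Sigma;g),\qquad k=1,\dots,K,\tag{1}$$
with $g$ nonincreasing. Huang et al. (2026) also take $g$ bounded. Our upper bounds do not need this, and the generators constructed for our lower bounds satisfy it. Let $f_k$ be the density of class $k$, and put
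$$Q_k(x)=(x-\mu_k)^\top\Sigma^{-1}(x-\mu_k),\qquad\beta_k=\Sigma^{-1}(\mu_k-\mu_1),\qquad\Delta_{kl}=Q_k(\mu_l)^{1/2}.$$

We observe $n$ independent vectors from each class. For unequal class sizes, the upper bounds apply with the smallest size and the lower bounds with the largest.

For positive weights summing to one, the *weighted rate* of a rule $\delta$ is
$$R(\delta)=\sum_{k=1}^Kw_k\Pr\{\delta(X)\ne k\mid Y=k\}.$$
Equal weights give the balanced rate, and the class priors give the overall misclassification rate. The minimum $R^*$ is achieved by $\operatorname{argmax}_kw_kg\{Q_k(x)\}$. For equal weights, it is also achieved by Fisher's linear rule $\operatorname{argmin}_kQ_k(x)$.

We need a second benchmark. Let $r(t)$ be the optimal weighted rate for the normal classes $N(\mu_k,t^2\Sigma)$, and define the *attainable rate*
$$R^\circ=\mathrm E\,r(\xi).$$

**Lemma 1:** Let
$$S_k=\beta_k^\top\{X-(\mu_k+\mu_1)/2\}+\xi^2\log w_k.\tag{2}$$
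The decision $\operatorname{argmax}_kS_k$, which uses the unobserved scale $\xi$ of $X$, has weighted rate $R^\circ+O(1/p)$.

Indeed, given $\xi$, this decision is optimal for the normal classes. It depends on $U$ only through a projection of dimension at most $K-1$, so (F1) applies.

## 4 Radially Adjusted Discriminant Analysis

### 4.1 Main procedure

Split each class into two halves. From the first halves, compute the coordinatewise medians $\hat\mu_k$. Also compute the average $\hat\Sigma$ of $p\,DD^\top/\|D\|_2^2$ over the differences $D$ of disjoint pairs from class 1. Set $\hat\beta_1=0$ and, for $k\ge2$, solve the convex program
$$\hat\beta_k\in\operatorname*{argmin}_{b\in\mathcal K}\Big\{\tfrac12b^\top\hat\Sigma b-b^\top(\hat\mu_k-\hat\mu_1)\Big\},\qquad\mathcal K=\{b:\|b\|_1\le M^3\sqrt s,\ \|b\|_2\le M^3\}.\tag{3}$$

From the second halves, compute the medians of $\hat\beta_k^\top X_i$ in classes 1 and $k$, and let $\hat b_k$ be their average. The rule is
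$$\hat\delta_n(x)=\operatorname*{argmax}_k\Big\{\hat\beta_k^\top x-\hat b_k+\frac{\|x-\hat\mu_1\|_2^2}{p}\log w_k\Big\}.\tag{4}$$
The last term uses all $p$ variables, including those that variable selection would discard. It has no effect when the weights are equal.

### 4.2 Procedure for large samples

Let $K=2$ and $\eta=p/\sqrt n$. When $\eta$ is small, we fit a boundary in the plane of the two Mahalanobis distances.

Put $v(q)=p\{1-(1+q/p)^{-1/2}\}$, an increasing 1-Lipschitz map from $[0,\infty)$ onto $[0,p)$. Call $B\subset[0,p)^2$ *monotone* if it is closed under increasing the first coordinate and decreasing the second. For $\vartheta=(m_1,m_2,\Omega)$, let $Q_k^\vartheta(x)=(x-m_k)^\top\Omega(x-m_k)$. The rule $\delta_{\vartheta,B}$ predicts class 2 exactly when $(v(Q_1^\vartheta),v(Q_2^\vartheta))\in B$. Since $g$ is nonincreasing, the optimal rule has this form.

Split each class into three equal parts, and let $c_0$ be a small constant.

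1. On the first part, compute the sample covariance $\tilde\Sigma$ of class 1. Transform all data by $\tilde\Sigma^{-1/2}$, and let $\tilde\mu_1,\tilde\mu_2$ be the transformed class means of this part. Let $\Theta(\rho)$ be the Euclidean ball of radius $\rho$ about $(\tilde\mu_1,\tilde\mu_2,I)$ among triples with $\Omega$ symmetric and $\operatorname{tr}\Omega=p$.

2. For each $\rho\in\{\eta,2\eta,4\eta,\dots\}$ with $\rho\le c_0$, choose $J$ with $2^{-J}\asymp\rho^{3/2}+(p/n)^{1/2}$. Let $\Theta_j$ be a minimal $2^{-j}$-net of $\Theta(\rho)$. Let $\mathcal B_j$ consist of the monotone unions of dyadic squares of side $2^{-j}$. Minimize the empirical weighted rate on the second part over $\Theta_J\times\mathcal B_J$.

3. Among the resulting rules, let $\tilde\delta_n$ minimize the empirical weighted rate on the third part. If $\eta>c_0$, return any rule.

## 5 Theory

For a constant $M\ge2$, consider the following assumptions.

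**(A1)** $\mathrm E\xi^4\le M$ and $\mathrm E\xi^{-4}\le M$.

**(A2)** $1/M\le\Delta_{kl}\le M$ for all $k\ne l$.

**(A3)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and the vectors $\beta_k$ are supported on a common set of $s\ge1$ coordinates.

For a given model, let $\mathcal N$ be the set of models with the same $g$, $\mu_k$ and $\beta_k$, whose scatter matrix $\Sigma'$ satisfies $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\le p^{-1/3}$. These models have the same distances $\Delta_{kl}$, so they share $R^*$ and $R^\circ$. Infima below are over all procedures based on the training data.

**Theorem 1:** Consider any sequence of models (1).

(a) Suppose that (A2) and (A3) hold, $\log\xi$ is bounded in probability, $s\log p=o(n)$, and $\log n=o(p)$. Then $\mathrm ER(\hat\delta_n)=R^\circ+o(1)$.

(b) If $n=o(p^2)$, then
$$\inf_{\hat\delta}\sup_{\mathcal N}\mathrm ER(\hat\delta)\ge R^\circ-o(1).$$

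(c) Suppose that $\Sigma$ is diagonal, (A3) holds with $s\le p/2$, and $n=o(p)$. Then (b) remains true when $\mathcal N$ is restricted to diagonal scatter matrices.

Theorem 1 needs no moments, and its lower bound holds for each generator separately. By part (c), assuming a sparse precision matrix does not remove the barrier when $p\gg n$.

It remains to compare $R^\circ$ with $R^*$. For $w_1>w_2$ and $\gamma=\log(w_1/w_2)$, define
$$\Gamma(D)=w_1\Phi\Big(-\frac D2-\frac\gamma D\Big)+w_2\Phi\Big(-\frac D2+\frac\gamma D\Big)-2w_2\Phi\Big(-\frac D2\Big),\qquad D>0.$$

**Corollary 1:** Let $W>0$ be a random variable with a fixed law.

(a) Suppose that $X\mid(Y=k,W)\sim N(\mu_k,W^2\Sigma)$. Under the conditions of Theorem 1(a), $\mathrm ER(\hat\delta_n)-R^*\to0$ for every choice of weights.

(b) Let $K=2$ and $w_1>w_2$, and fix $\Delta_{12}=\Delta>0$. There are bounded nonincreasing generators for which $\xi\to W$ in distribution and $R^\circ-R^*\to\mathrm E\,\Gamma(\Delta/W)>0$.

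Part (a) covers the multivariate $t$, Cauchy and Laplace laws. Part (b) gives a positive gap with the same limiting law of the scale. The gap therefore comes from the fine structure of the generator and cannot be excluded by a condition on that limiting law.

Now define the minimax excess rate
$$\mathcal E_n=\inf_{\hat\delta}\sup\{\mathrm ER(\hat\delta)-R^*\},$$
where the supremum is over all models (1) satisfying (A1)–(A3).

**Theorem 2:** Let $M$ be sufficiently large, depending on $w$. Suppose that $s\log p=o(n)$ and $n=o(p^2)$. Then $\mathcal E_n\to0$ if and only if $w_1=\dots=w_K$. If $K=2$ and $w_1>w_2$, then
$$\mathcal E_n\to\Gamma(\sqrt\gamma)=w_1\Phi\Big(-\frac{3\sqrt\gamma}2\Big)+w_2\Big\{1-3\Phi\Big(-\frac{\sqrt\gamma}2\Big)\Big\},$$
and rule (4) attains this limit.

The uniform law on an ellipsoid is least favorable. For example, take priors $0.8$ and $0.2$ and separation $\sqrt\gamma$. In the limit, the optimal misclassification rate is 11.1%, and always predicting the majority class gives 20%. With $n=o(p^2)$, no procedure can guarantee less than 17.5%.

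**Theorem 3:** Let $K=2$ and $w_1\ne w_2$. For all $p\ge C$, $s\ge1$ and $n\ge1$,
$$c\min\Big\{1,\Big(\frac{p^2}n\Big)^{3/4}+\Big(\frac pn\Big)^{1/2}\Big\}\le\mathcal E_n\le C\min\Big\{1,\Big(\frac{p^2}n\Big)^{3/4}+\Big(\frac pn\Big)^{1/2}\log n\Big\}.$$
The upper bound is attained by $\tilde\delta_n$ and does not use (A3).

The first term is the cost of the unknown scatter matrix, and the second is the cost of the unknown generator. The exponent $3/4$ arises from a generator with jumps of relative size $\eta^{1/2}$. Such jumps are too small to improve the estimation error $\eta$ of the scatter matrix. They still determine the optimal label on a region of probability of order $\eta$, where each mistake costs $\eta^{1/2}$.

## 6 Discussion

Under the EDA model, the balanced rate is the only weighted rate for which sparsity guarantees consistency in high dimensions. For other weights, rule (4) recovers what can be learned from $o(p^2)$ observations by adding one scalar to the usual linear reduction.

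Three questions remain. The bounds in Theorem 3 differ by at most a logarithmic factor when $n$ exceeds $p^4/\log^4p$. The rule $\tilde\delta_n$ uses an exhaustive search, and we do not know whether the exponent $3/4$ can be reached in polynomial time. Finally, when $n/p^2$ converges to a positive constant, we know the order of $\mathcal E_n$ but not its limit.

## Supplementary Materials

### S.1 Proof of Theorem 1(a)

Rescale $\Sigma$ and $\xi$ so that $\operatorname{tr}\Sigma=p$. This changes neither the model nor $R^\circ$. By (A2) and (A3), the rescaled $\beta_k$ lie in $\mathcal K$.

For a unit vector $b$, the variable $b^\top(X-\mu_k)$ is symmetric in class $k$. Since $\xi$ is bounded in probability, this variable falls in $[0,t]$ with probability at least a fixed multiple of $t$ for $t\le1$. Hoeffding's inequality and a union bound give
$$\|\hat\mu_k-\mu_k\|_\infty=O_P\{(\log p/n)^{1/2}\}.$$
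The same argument, conditional on the first halves, gives $\hat b_k-\hat\beta_k^\top(\mu_k+\mu_1)/2=o_P(1)$.

Each $\Sigma^{-1/2}D$ is spherically symmetric. Hence $\hat\Sigma$ is distributed as an average of matrices $p\,Z_iZ_i^\top/\|Z_i\|_2^2$ with independent $Z_i\sim N(0,\Sigma)$. Since $\log n=o(p)$, all the ratios $\|Z_i\|_2^2/p$ are simultaneously $1+o_P(1)$.

The sample covariance of the $Z_i$ has spectral error $O_P\{(s\log p/n)^{1/2}\}$ on all principal submatrices of size at most $2s$. Also, $\mathcal K$ lies in $2M^3$ times the convex hull of the $s$-sparse unit vectors (Plan and Vershynin, 2013). Thus
$$\sup_{b\in\mathcal K}|b^\top(\hat\Sigma-\Sigma)b|=o_P(1).$$
The objective in (3) is therefore uniformly within $o_P(1)$ of $\frac12b^\top\Sigma b-b^\top\Sigma\beta_k$. Strong convexity gives $\|\hat\beta_k-\beta_k\|_2=o_P(1)$.

For a new observation, $\|X-\hat\mu_1\|_2^2/p=\xi^2+o_P(1)$, by (F2) and the bound on $\hat\mu_1$. Each score in (4) is thus $S_k+o_P(1)$. Given $\xi$ and the class, $S_k-S_l$ has density at most $C/\xi$ for $k\ne l$, and $1/\xi$ is bounded in probability. The two decisions therefore agree with probability tending to one, and Lemma 1 completes the proof. ∎

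### S.2 Proof of Theorem 1(b) and (c)

The next lemma is the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). We recall its proof.

**Lemma S.1:** Let $G\sim N(0,I_N)$ and $I(G;\mathcal D)<\infty$. For fixed $t$, write $\iota(t)=I(t^\top G;\mathcal D)$. If a random vector $T$ satisfies $\mathrm ETT^\top\preceq I_N/N$, then $\mathrm E\{\|T\|_2^2\,\iota(T)\}\le I(G;\mathcal D)/N$.

*Proof.* Run the Ornstein–Uhlenbeck flow from the conditional law of $G$ given $\mathcal D$. Let $\varsigma$ be the score of the evolved law relative to $N(0,I_N)$. For a unit vector $e$, the relative score of the marginal along $e$ is a conditional expectation of $e^\top\varsigma$. Its relative Fisher information is therefore at most $\mathrm E(e^\top\varsigma)^2$.

Take $e=T/\|T\|_2$, multiply by $\|T\|_2^2$, and average over $T$. The result is at most $\mathrm E\|\varsigma\|_2^2/N$. Relative entropy is the time integral of relative Fisher information along the flow. Integrating in time and averaging over $\mathcal D$ proves the claim. ∎

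*Step 1: the prior.* Whiten and translate, so that $\Sigma=I$ and $\mu_k=(\theta_k,0)\in\mathbb R^d\times\mathbb R^m$. Here $\mathbb R^d$ is the span of the center differences, so $d\le K-1$.

For (b), let $\mathcal H$ be the space of traceless symmetric matrices on $\mathbb R^m$. For (c), let it be the space of traceless diagonal matrices supported on the $p-s$ inactive coordinates, whose axes lie in $\mathbb R^m$. In both cases $N=\dim\mathcal H$ satisfies $n=o(N)$.

Fix $\sigma>0$ and let $G$ be standard normal in $\mathcal H$. Use the precision matrix $\operatorname{diag}(I_d,e^H)$ with $H=\sigma(2/N)^{1/2}G$. Then $\|H\|_F^2\to2\sigma^2$ in probability and $\|H\|=O_P\{(\log p/p)^{1/2}\}$. The prior gives $\mathcal N$ probability tending to one, so it suffices to bound the prior average of $\mathrm ER(\hat\delta)$ from below.

Write $x=(z,e^{\ell/m}u)$ with $u$ a unit vector. With respect to $dz\,d\ell$ and the uniform law of $u$, class $k$ has density $F_k\{z,\ell;a_H(u)\}$, where
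$$a_H(u)=\frac m2\log(u^\top e^Hu),\qquad F_k(z,\ell;a)=c_me^\ell g\big(\|z-\theta_k\|_2^2+e^{2(\ell+a)/m}\big),$$
and $c_m$ is the volume of the unit ball. The function $F_k$ is nonincreasing in $a$, and
$$F_k(z,\ell;a)=e^{-a}F_k(z,\ell+a;0),\qquad\iint F_k(z,\ell;a)\,dz\,d\ell=e^{-a}.\tag{5}$$

*Step 2: each observation carries bounded information.* By (5), $\bar F_k=\int_{-\infty}^0F_k(\cdot\,;t)e^{2t}dt$ is a probability density that does not depend on $H$. Monotonicity gives $\bar F_k\ge\frac12e^{-2a_-}F_k(\cdot\,;a)$, where $a_-=\max(-a,0)$. An observation with direction $u_i$ therefore has mutual information with $H$ at most $\log2+2\,\mathrm E\{a_H(u_i)\}_-$.

We can write $u_i=e^{-H/2}u'/\|e^{-H/2}u'\|_2$ with $u'$ uniform. Then
$$-a_H(u_i)=\frac m2\log(u'^\top e^{-H}u')\le\frac m2|u'^\top Hu'|+\frac m4e^{\|H\|}u'^\top H^2u'.$$
By (F2), the right side has expectation at most $\mathrm E\|H\|_F+\mathrm E(\|H\|_F^2e^{\|H\|_F})$, which is bounded in terms of $\sigma$. The observations are independent given $H$. Hence the training data $\mathcal D$ satisfy
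$$I(G;\mathcal D)\le C_\sigma n=o(N),\tag{6}$$
with a constant that does not depend on $g$.

*Step 3: the shift in a new direction is unpredictable.* Let $u$ be uniform and independent of $(H,\mathcal D)$. The average error is $\mathrm E\Psi\{\mathcal D,u,a_H(u)\}$, where
$$\Psi(\mathcal D,u,a)=\sum_kw_k\iint1\{\hat\delta(z,\ell,u)\ne k\}F_k(z,\ell;a)\,dz\,d\ell.$$
By (5) and monotonicity,
$$0\le\Psi(\mathcal D,u,a)\le e^{-a},\qquad|\Psi(\mathcal D,u,a)-\Psi(\mathcal D,u,a')|\le|e^{-a}-e^{-a'}|.\tag{7}$$

Let $T$ be $m(2N)^{-1/2}$ times the projection of $uu^\top$ onto $\mathcal H$, so that $\frac m2u^\top Hu=\sigma\langle G,T\rangle$. By (F2), $T$ satisfies the condition of Lemma S.1. Moreover, $\|T\|_F^2\to1$ in probability. In case (b) it equals $m/(m+2)$. In case (c) it is half the sample variance of the numbers $mu_j^2$ over the inactive coordinates, and the law of large numbers applies.

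Put $\tilde a=\sigma\langle G,T\rangle/\|T\|_F+\sigma^2/2$. This variable is $N(\sigma^2/2,\sigma^2)$ and is independent of $u$. Given $H$, the variable $m\,u^\top H^2u$ has mean $\|H\|_F^2$ and variance at most $2\|H\|^2\|H\|_F^2$. A Taylor expansion thus gives $a_H(u)-\tilde a=o_P(1)$.

Both $e^{-a_H(u)}$ and $e^{-\tilde a}$ have mean one, and the latter has a fixed law. Hence
$$\mathrm E|e^{-a_H(u)}-e^{-\tilde a}|=2\,\mathrm E(e^{-\tilde a}-e^{-a_H(u)})_+\to0.$$
By (7), we may replace $a_H(u)$ by $\tilde a$ at a cost of $o(1)$.

Let $\bar a$ be a copy of $\tilde a$ independent of $(\mathcal D,u)$. By Lemma S.1 and Pinsker's inequality, the total variation distance between $(\mathcal D,u,\tilde a)$ and $(\mathcal D,u,\bar a)$ is at most
$$\Pr(\|T\|_F<1/2)+\{2I(G;\mathcal D)/N\}^{1/2}.$$
This tends to zero by (6). The first bound in (7) gives uniform integrability, so the average error is $\mathrm E\Psi(\mathcal D,u,\bar a)+o(1)$.

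*Step 4: the remaining problem is normal.* The quantity $\mathrm E\Psi(\mathcal D,u,\bar a)$ is at least the optimal weighted rate for the densities $\mathrm EF_k(\cdot\,;\bar a)$. By (5), these are the densities of
$$\Big(\theta_k+\xi U_{[d]},\ \ m\log(\xi\sqrt p)+\frac m2\log\big(1-\|U_{[d]}\|_2^2/p\big)+A\Big).$$
Here $U_{[d]}$ consists of the first $d$ coordinates of $U$, and $A\sim N(\sigma^2/2,\sigma^2)$ is independent of $(\xi,U)$.

The term $\frac m2\log(1-\|U_{[d]}\|_2^2/p)$ is asymptotically distributed as $-\chi_d^2/2$. Because of the noise $A$, deleting it changes each law by at most $K/\sigma+o(1)$ in total variation. What remains is a randomized function of $(\theta_k+\xi U_{[d]},\xi)$. By (F1), the optimal rate based on this pair is $R^\circ+o(1)$.

The average error is therefore at least $R^\circ-K/\sigma-o(1)$. Since $\sigma$ is arbitrary, the proof is complete. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

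Let $K=2$, $w_1>w_2$ and $\Delta=\Delta_{12}$. Monotonicity of $g$ and (F1) give
$$R^*=\int\min(w_1f_1,w_2f_2)\ge w_2\int\min(f_1,f_2)=2w_2\,\mathrm E\,\Phi\{-\Delta/(2\xi)\}+O(1/p).\tag{8}$$
The inequality is an equality when the classes are uniform on ellipsoids.

The first two terms of $\Gamma(\Delta/t)$ add up to $r(t)$. Hence $R^\circ-R^*\le\mathrm E\,\Gamma(\Delta/\xi)+O(1/p)$, again with equality for uniform laws. Since $w_1\phi(D/2+\gamma/D)=w_2\phi(D/2-\gamma/D)$, we have
$$\Gamma'(D)=w_2\{\phi(D/2)-\phi(D/2-\gamma/D)\}.$$
This is positive for $D<\sqrt\gamma$ and negative for $D>\sqrt\gamma$. As $\Gamma$ vanishes at zero and at infinity, it is positive and is largest at $\sqrt\gamma$.

*Proof of Theorem 2.* Theorem 1(a) applies to every sequence of models satisfying (A1)–(A3). For two classes, this gives $\limsup\mathcal E_n\le\Gamma(\sqrt\gamma)$.

Conversely, take the uniform laws on two balls of radius $\sqrt p$ whose centers differ by $\sqrt\gamma$ in the first coordinate. Then $\xi\to1$, and every model in $\mathcal N$ satisfies (A1)–(A3) for large $p$. Theorem 1(b) gives the matching lower bound.

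For general $K$ and equal weights, the decision in Lemma 1 is Fisher's rule. Thus $R^*=R^\circ+o(1)$ and $\mathcal E_n\to0$.

Otherwise, relabel so that $w_1>w_2$. Use the same two balls, and center the other balls on the same axis so that every other pair is at least $D_0$ apart. For any class densities,
$$\int\min(w_1f_1,w_2f_2)\le R^*\le\sum_{k<l}\int\min(w_kf_k,w_lf_l).$$
Apply the left inequality to the normal classes that define $R^\circ$, and the right one to the uniform classes. This gives
$$R^\circ-R^*\ge\Gamma(\sqrt\gamma)-K^2\Phi(-D_0/2)-o(1).$$
For a large constant $D_0$, the right side is bounded away from zero. Theorem 1(b) completes the proof. ∎

*Proof of Corollary 1.* In (a), revealing $W$ can only lower the optimal rate, so $R^*\ge\mathrm Er(W)$. The function $r$ is uniformly continuous in $\log t$, uniformly in the centers, because the normal problem has dimension at most $K-1$. Since $\xi/W\to1$ in probability, $R^*\ge R^\circ-o(1)$. Now apply Theorem 1(a).

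In (b), round $\max(W,1/p)$ down to a point $W_p$ of the grid $\exp(p^{-1/2}\mathbb Z)$. Given $W_p$, let class $k$ be uniform on $\{Q_k\le pW_p^2\}$. The resulting generator is bounded and nonincreasing, and $\xi\to W$.

In both classes, $\frac12\log\{Q_1(X)/p\}=\log W_p+O_P(1/p)$. Thus $W_p$ can be recovered from $X$ with probability tending to one. Using the optimal rule for the recovered uniform laws shows that (8) is an equality up to $o(1)$. ∎

### S.4 Proof of the lower bound in Theorem 3

Assume $w_1>w_2$. Take $\mu_2=0$ and $\mu_1=(-1,0,\dots,0)^\top$. The excess rate of a rule is the integral of $|w_1f_1-w_2f_2|$ over the set where it differs from the optimal rule.

**The term $(p^2/n)^{3/4}$.** Let $\epsilon=c_1\min(1,\eta)$ with $c_1$ small. Put $\lambda=\sqrt\epsilon$ and $\tau=2\gamma+\lambda$. Define a nondecreasing function $\psi$ as follows:

- $\psi=0$ on $[0,\tau/4)$ and $\psi=\lambda$ on $[\tau/4,\tau/2]$;
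- $\psi$ increases linearly from $\lambda$ to $\tau/2$ on $[\tau/2,\tau]$;
- $\psi(q+\tau)=\psi(q)+\tau/2$.

Take $g\propto e^{-\psi}$. Since $\psi(q)-q/2$ is bounded, each class density is within constant factors of the normal density with the same center and scatter matrix. In particular $\mathrm E\xi^{\pm4}\to1$, so (A1) holds for large $p$.

Write $x=(z,y)\in\mathbb R\times\mathbb R^m$ and $u=y/\|y\|_2$. Use the precision matrices $\operatorname{diag}(1,I+H)$, where $H$ is symmetric and traceless with $\|H\|_F\le\epsilon$. Assumptions (A2) and (A3) hold with $s=1$, and
$$Q_2^H=z^2+y^\top(I+H)y,\qquad Q_1^H=Q_2^H+2z+1.$$
By a volume argument, there are at least $2^{cp^2}$ such matrices at pairwise Frobenius distance at least $\epsilon/2$.

*Counting jumps.* Let $S\sim\chi_m^2$ have density $\chi$. Fix $z$ and $1/2\le a\le a'\le2$. Let $\kappa$ count the jumps of $\psi$ between $z^2+aS$ and $z^2+a'S$. For $\mathcal I=(0,\infty)$ or $\mathcal I=(0,2m]$,
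$$\mathrm E\{\kappa1(S\in\mathcal I)\}=\int_a^{a'}\frac1b\sum_t\frac tb\,\chi\Big(\frac tb\Big)1\Big(\frac tb\in\mathcal I\Big)db\asymp m(a'-a),\tag{9}$$
where $t$ ranges over $\tau/4-z^2+\tau\mathbb Z$. To see the last step, note that $x\chi(x)$ is unimodal with maximum $O(\sqrt m)$. The sum is therefore $(b/\tau)\mathrm E\{S1(S\in\mathcal I)\}+O(\sqrt m)$.

*Divergence.* Let $\Lambda=\log(f_{2,H}/f_{2,0})$, and let $\kappa$ count the jumps between $Q_2^H$ and $Q_2^0$. Then
$$|\Lambda|\le\epsilon^2+|y^\top Hy|+\lambda\kappa,\qquad\kappa^2\le\kappa+C(y^\top Hy)^2.$$
Under either of the two corresponding normal laws, $\mathrm E(y^\top Hy)^2\le C\epsilon^2$. Conditioning on $(z,u)$ and using (9) gives $\mathrm E\kappa\le C\,\mathrm E|y^\top Hy|\le C\epsilon$. Therefore
$$\mathrm{KL}(f_{2,H}\|f_{2,0})=\int(\Lambda+e^{-\Lambda}-1)f_{2,H}\le\frac12\int\Lambda^2(f_{2,H}+f_{2,0})\le C(\epsilon^2+\lambda^2\epsilon)\le C\epsilon^2.$$
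By translation, the same bound holds for class 1.

*Separation.* Fix distinct $H,H'$ in the packing, and let $(z,y)$ be standard normal. Apply (F2) with the Paley–Zygmund and Chebyshev inequalities. With probability at least $c$,
$$m|u^\top(H-H')u|\ge c\epsilon,\qquad m|u^\top Hu|+m|u^\top H'u|\le C\epsilon.$$
Let $E$ be the event that these inequalities hold, that $\|y\|_2^2\le2m$, that $2z+1\in[13\tau/16,15\tau/16]$, and that a jump $i\tau+\tau/4$ of $\psi$ separates $Q_2^H$ from $Q_2^{H'}$.

On $E$, we have $|Q_2^H-Q_2^{H'}|\le C\epsilon\le\tau/32$, so only one jump lies between them. Thus (9) gives $\Pr(E)\ge c\epsilon$.

On $E$, both $Q_1^H$ and $Q_1^{H'}$ lie in $(i+1)\tau+[0,\tau/4)$. Hence
$$\log\frac{w_2f_2}{w_1f_1}=\psi(Q_1)-\psi(Q_2)-\gamma$$
equals $\lambda/2$ in one model and $-\lambda/2$ in the other. Both class 2 densities are at least a constant times the standard normal density on $E$. At each point of $E$, any rule disagrees with one of the two optimal rules. Its two excess rates therefore sum to at least $c\lambda\epsilon=c\epsilon^{3/2}$.

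The divergence of the full sample from the model with $H=0$ is at most $Cn\epsilon^2\le Cc_1^2p^2$. For small $c_1$, Fano's inequality (Tsybakov, 2009) gives $\mathcal E_n\ge c\epsilon^{3/2}$.

**The term $(p/n)^{1/2}$.** We may assume $n\ge p^2$. Take $\Sigma=I$, $\epsilon=c_1(p/n)^{1/2}$ and $N=\lfloor p/(20\gamma)\rfloor$. Put $L_k=\frac p2\log(Q_k/p)$ and $I_j=[j\gamma,(j+1)\gamma)$. For signs $\sigma_0,\dots,\sigma_{N-1}$, let
$$f_k\propto\begin{cases}e^\gamma,&L_k<0,\\ e^{-j\gamma}\{1+(-1)^j\epsilon\sigma_{\lfloor j/2\rfloor}\},&L_k\in I_j,\quad0\le j<2N,\\ 0,&L_k\ge2N\gamma.\end{cases}$$
For small $c_1$, the generator is nonincreasing. Also $\xi\le e^{1/10}$ and $\mathrm E\xi^{-4}\le p/(p-4)$, so (A1) holds.

The volume of $\{L_k\le\ell\}$ is proportional to $e^\ell$. Hence the normalizing constant does not depend on the signs, and each shell $\{L_k\in I_j\}$ has probability of order $1/p$. Flipping one sign gives a divergence of at most $Cn\epsilon^2/p=Cc_1^2$ for the full sample.

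On the disjoint sets $E_i=\{L_2\in I_{2i},\,L_1\in I_{2i+1}\}$, both densities are constant and
$$\frac{w_2f_2}{w_1f_1}=\frac{1+\epsilon\sigma_i}{1-\epsilon\sigma_i}.$$
In class 2, given $\xi\in[1,2]$, the difference
$$L_1-L_2=\frac p2\log\Big(1+\frac{2\xi U_1+1}{p\xi^2}\Big)$$
converges in law to $N\{1/(2\xi^2),1/\xi^2\}$, uniformly in $\xi$. Thus $E_i$ has class 2 probability at least $c/p$.

Estimate $\sigma_i$ from the label that a rule assigns to the larger part of $E_i$. Each wrong sign contributes at least $c\epsilon/p$ to the excess rate. Assouad's lemma (Tsybakov, 2009) gives $\mathcal E_n\ge c\epsilon$. ∎

### S.5 Proof of the upper bound in Theorem 3

We use empirical minimization over a net, as in Mammen and Tsybakov (1999). The main step is a dimension-free bound on the probability of falling near a monotone boundary.

For monotone $B$, let $\partial_tB$ be the set of points whose closed sup-norm ball of radius $t$ meets both $B$ and $[0,p)^2\setminus B$. By monotonicity, two points of $\partial_tB$ on a line of slope $-1$ differ by at most $2t$ in each coordinate. Hence, for any axis-parallel rectangle $\mathcal R$ with sides $a$ and $b$,
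$$\operatorname{area}(\partial_tB\cap\mathcal R)\le2t(a+b).\tag{10}$$

For $X$ from class $k$, write $U=Ze+(p-Z^2)^{1/2}u$. Here $e=\Sigma^{-1/2}(\mu_k-\mu_{3-k})/\Delta$, and $u$ is uniform on the unit sphere of $e^\perp$. The variables $\xi,Z,u$ are independent, and
$$Q_k=p\xi^2,\qquad Q_{3-k}=p\xi^2+2\Delta\xi Z+\Delta^2.$$
Put $V=(v(Q_1),v(Q_2))$ and $\omega=(1+\xi^2)(1+Z^2)$.

**Lemma S.2:** Under (A1) and (A2), $\Pr(V\in\partial_{t\omega}B)\le Ct$ for every monotone $B$ and every $t>0$.

*Proof.* The variable $L=p\log\xi$ has density proportional to $e^\ell g(pe^{2\ell/p})$. Since $g$ is nonincreasing, this density is at most $Ch_j$ on $[j,j+1)$, where $h_j=\Pr(j-1\le L<j)$. The density of $Z$ is at most $C\exp(-z^2/5)$.

For integers $j$ and $i$, consider the cell $\{j\le L<j+1,\ i\le Z<i+1\}$, and put $b=\exp(j/p)$. The map from $(L,Z)$ to $(Q_1,Q_2)$ is injective, with absolute Jacobian $4\Delta\xi^3\asymp b^3$. On the cell, both $v'(Q_1)$ and $v'(Q_2)$ are of order $\alpha=(1+b^2)^{-3/2}$.

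On the image of the cell, $V$ therefore has density at most $Ch_j\exp(-ci^2)/(b^3\alpha^2)$. That image lies in a rectangle with sides at most $C\alpha(b^2+b)(1+|i|)$. Also $\omega\le C(1+b^2)(1+i^2)$ on the cell. By (10), the cell contributes at most
$$Ct\,h_j(b^4+b^{-2})(1+|i|)^3\exp(-ci^2).$$
Summing over the cells gives $Ct\,\mathrm E(\xi^4+\xi^{-2})\le Ct$. ∎

Let $B^{(j)}\in\mathcal B_j$ be the union of the dyadic squares of side $2^{-j}$ contained in $B$.

**Lemma S.3:** Suppose that (A1) and (A2) hold, and that the true parameter $\vartheta^*$ lies in $\Theta(\rho)$ with $\rho\le c_0$. For all $\vartheta,\vartheta'\in\Theta(\rho)$, all monotone $B$, and $X$ from either class,
$$\Pr\{\delta_{\vartheta,B}(X)\ne\delta_{\vartheta',B^{(j)}}(X)\}\le C(\|\vartheta-\vartheta'\|_2+2^{-j}+\rho^2).$$

*Proof.* First let $\vartheta=\vartheta^*$, and put $\epsilon=\|\vartheta-\vartheta'\|_2$. With $y=\xi U$, each difference $Q_l^{\vartheta'}-Q_l^\vartheta$ has the form $y^\top Ay+b^\top y+b_0$, where $A=\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}$. The quantities $\|A\|_F$, $\|b\|_2$ and $|b_0|$ are at most $C\epsilon$. Since $\Omega$ and $\Omega'$ have equal traces,
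$$|\operatorname{tr}A|=|\operatorname{tr}\{(\Omega^{-1}-I)(\Omega'-\Omega)\}|\le C\epsilon.$$

Expanding $U$ shows that both differences are at most $\zeta(u)\omega$ in absolute value, where $\zeta(u)$ is the sum over $l=1,2$ of
$$\|A\|+\|b\|_2+|b_0|+p|u^\top Au|+\sqrt p\,|e^\top Au|+\sqrt p\,|b^\top u|.$$
By (F2), $\mathrm E\zeta^2\le C\epsilon^2$. If the two rules disagree, then $V\in\partial_{t\omega}B$ with $t=\zeta(u)+2^{-j}$. Since $u$ is independent of $(V,\omega)$, Lemma S.2 bounds the probability by $C(\epsilon+2^{-j})$.

For general $\vartheta=(m_1,m_2,\Omega)$, consider the auxiliary EDA model with densities
$$f_k^\vartheta=\exp(-1)\,|\Omega|^{1/2}g\{\exp(-2/p)\,Q_k^\vartheta\}.$$
Its parameter is $\vartheta$ and its scale is $\exp(1/p)\xi$. For small $c_0$, it satisfies (A1) and (A2) with a larger constant, so the first case applies to it.

All matrices in $\Theta(\rho)$ have determinant of order one, because $\operatorname{tr}(\Omega-I)=0$ and $\|\Omega-I\|_F\le c_0$. By monotonicity of $g$, the true density thus satisfies $f_k\le Cf_k^\vartheta$ wherever $Q_k^\vartheta\le\exp(2/p)Q_k^{\vartheta^*}$.

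Outside that set, $Q_k^\vartheta-Q_k^{\vartheta^*}>2\xi^2$. With $\zeta$ defined for the pair $(\vartheta^*,\vartheta)$, this implies $\zeta(u)(1+\xi^{-2})(1+Z^2)>2$. By Chebyshev's inequality and (A1), this event has probability at most $C\rho^2$. ∎

*Chaining.* Condition on the first part of the data. Fix a radius $\rho\in[\eta,c_0]$ with $\vartheta^*\in\Theta(\rho)$. Each set in $\mathcal B_j$ is determined by a monotone lattice path, and $\Theta(\rho)$ has dimension at most $2p^2$. Hence
$$\log|\Theta_j\times\mathcal B_j|\le H_j:=Cp2^j+Cp^2\log(3\rho2^j)\,1(\rho2^j>1).$$

Link each $(\vartheta,B)$ at level $j$ to $(\vartheta',B^{(j-1)})$, where $\vartheta'$ is the nearest point of $\Theta_{j-1}$. Since $\rho^2\le C2^{-J}$, Lemma S.3 shows that linked rules disagree with probability at most $C2^{-j}$ for $j\le J$. It also shows that level $J$ contains a rule with excess rate at most $C2^{-J}$.

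Apply Bernstein's maximal inequality to the rules at level zero and to the links at each later level. The empirical minimizer has expected excess rate at most
$$C2^{-J}+C\sum_{j=0}^J\Big\{\Big(\frac{2^{-j}H_j}n\Big)^{1/2}+\frac{H_j}n\Big\}\le C\Big\{2^{-J}+(J+1)\sqrt{\frac pn}+\eta\sqrt\rho+\frac{p2^J}n+\eta^2\log^2\frac3\rho\Big\}.$$
By the choice of $J$ and because $\eta\le\rho$, this is at most
$$C\{\rho^{3/2}+(p/n)^{1/2}\log n\}.\tag{11}$$

*The pilot estimate.* We may assume $\eta\le c_0$, since otherwise the bound is trivial. Rescale so that $\mathrm E\xi^2=1$, which makes $\Sigma$ the within-class covariance and only changes the constants in (A1) and (A2).

Let $\epsilon_0$ be the sum of $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_F$ and the Mahalanobis errors of the two sample means. Since $\mathrm E\|\xi U\|_2^4\le Cp^2$, we have $\mathrm E\epsilon_0^2\le C\eta^2$.

Suppose that $\epsilon_0\le c$ for a small constant $c$. After the transformation by $\tilde\Sigma^{-1/2}$, the true precision matrix is within $\epsilon_0$ of $I$ in Frobenius norm. Normalizing its trace to $p$ rescales it, and $\xi$, by factors $1+O(\epsilon_0/\sqrt p)$. Hence $\vartheta^*\in\Theta(\rho)$ for one of the candidate radii, with $\rho\le C(\eta+\epsilon_0)$, and (11) applies to that radius. If instead $\epsilon_0>c$, the excess rate is at most $1\le C\epsilon_0^{3/2}$.

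There are at most $C\log n$ candidate radii. By Hoeffding's inequality, the final selection adds at most $C(\log n/n)^{1/2}$ to the expected excess rate. Since $\mathrm E(\eta+\epsilon_0)^{3/2}\le C\eta^{3/2}$, we obtain
$$\mathrm ER(\tilde\delta_n)-R^*\le C\{(p^2/n)^{3/4}+(p/n)^{1/2}\log n\}.\qquad∎$$
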